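\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sd}{\mathrm{sd}}

\title{Eventual Unimodality of Finite-Variance Sums\\ and Long-Horizon Modal Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a multi-step forecast in a linear model is a weighted sum of independent innovations, and its mode is a good summary only if that sum is unimodal.
R\'enyi and Medgyessy conjectured that the convolution powers of a distribution are unimodal from some point on. Both conjectures are false, and the positive theorem of Odlyzko and Richmond is confined to integer variables with finite support.
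We prove corrected forms of both conjectures for finite variance, allowing unbounded support.
Let $f$ be a density such that $1/f(x)-c|x|^3$ is eventually nondecreasing in $|x|$ at each infinite end of the support, for some $c>0$, and $|r-x|^\beta f(x)$ is eventually nonincreasing as $x$ approaches each finite end $r$, for some $\beta<1$.
If the variance is finite and the characteristic function decays polynomially, then every weighted sum whose weights are small enough relative to their Euclidean norm is unimodal on the whole line. Near its centre, $f$ may have any number of modes.
A parallel theorem for unweighted integer sums extends that of Odlyzko and Richmond to infinite support.
The conditions are sharp: $|x|^3$ cannot be replaced by any nondecreasing function of smaller order, $\beta=1$ is not allowed, and the decay of the characteristic function is necessary for a bounded unimodal convolution power.
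Under the same assumptions on the innovations, an integrated SARIMA model has a unimodal predictive density at all sufficiently long horizons.
\end{abstract}

\section{Introduction}

In a linear time series model, the error of an $h$-step forecast is a weighted sum of $h$ independent innovations. The weights determine its mean and variance, but they say little about its shape.
Shape matters when the forecast is meant to be the most probable value.
\citet{Galarza2026} build such forecasts from a seasonal autoregressive integrated moving-average (SARIMA) model with two-piece innovations. Their Proposition~6 derives the unimodality of the forecast error from log-concavity for two innovation laws, and for a third, the skewed Student-$t$, they report numerical evidence.
One would like a guarantee that does not depend on a parametric family, at least at long horizons, where the sum has many terms.

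This is an old question.
Convolution does not preserve unimodality \citep{Chung1953} and can create any number of modes \citep{Sato1993}. The classical exceptions are the symmetric unimodal laws \citep{Wintner1938}, the log-concave laws \citep{Ibragimov1956}, and the self-decomposable laws \citep{Yamazato1978}.
R\'enyi conjectured that the $n$-fold convolution of a distribution on the integers is unimodal for all large $n$, and \citet{Medgyessy1977} made the same conjecture for densities. Counterexamples were given by \citet{Brockett1982} and \citet{Ushakov1982}.
On the positive side, \citet{Brockett1982} settled the case of three consecutive integers. \citet{Odlyzko1985} proved the conjecture for every distribution on $\{0,\dots,d\}$ that charges $0$, $1$, $d-1$, and $d$. Their theorem is the closest earlier result.
The central limit theorem does not decide the question, even in its local form: it controls a bounded number of standard deviations, while a secondary mode may lie arbitrarily far out.

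We make three contributions.
First, we prove eventual unimodality for finite-variance laws under conditions that restrict the shape only near the two ends of the support. The result covers integer variables, and for densities, under a necessary Fourier condition, it covers weights of either sign. No exponential moment, regular variation, or convexity of the tails is assumed.
Second, we show that the conditions cannot be relaxed. We also show that unimodal innovations with arbitrarily light tails can give non-unimodal sums of every length $n\ge2$.
Third, we deduce that modal forecasts from integrated models have no secondary modes at long horizons.
The main tool is a differential inequality for the tail of a density. It is preserved by mixing and, far enough out, by the addition of one more summand.

Section~\ref{sec:ends} defines the conditions on the ends, Section~\ref{sec:main} states the two unimodality theorems, and Section~\ref{sec:sharp} shows that they are sharp.
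Section~\ref{sec:steep} introduces the differential inequality.
Section~\ref{sec:forecast} returns to forecasting, and Section~\ref{sec:conclusion} discusses what remains open.
All proofs are in Appendix~\ref{app:proofs}.

\section{Distributions with Regular Ends}\label{sec:ends}

Let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be independent with common density $f$, mean $m$, finite variance $\sigma^2$, and characteristic function $\hat f$.
We write $f^{*n}$ for the $n$-fold convolution and $\varphi$ for the standard normal density.
To \emph{standardize} a variable is to give it mean zero and variance one by an increasing affine map.

\begin{definition}[Regular ends]\label{def:ends}
Let $r$ be the right endpoint of the support of $f$. The right end is \emph{regular} if one of the following holds:
\begin{enumerate}
\item[(E1)] $r=\infty$, and for some $c,L>0$ the density is positive on $[L,\infty)$ and $1/f(x)-cx^3$ is nondecreasing there;
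\item[(E2)] $r<\infty$, and for some $\beta\in[0,1)$ and $r_0<r$ the function $(r-x)^\beta f(x)$ is nonincreasing on $(r_0,r)$.
\end{enumerate}
The left end is regular if the right end of $f(-x)$ is regular.
\end{definition}

Regularity of both ends is invariant under affine maps.
Condition (E1) is mild, because a monotone tail with finite variance already satisfies $x^3f(x)\to0$. Thus $1/f$ outgrows $x^3$ in any case, and (E1) only asks that a fixed multiple of the growth of $x^3$ be present on every interval.

In particular, (E1) holds if $x^\gamma f(x)$ is eventually positive and nonincreasing for some $\gamma>0$. Indeed, then $d(1/f)\ge\gamma\,dx/\{xf(x)\}\ge\gamma x^2\,dx$ for large $x$.
This covers the two-piece normal and Laplace laws, the two-piece Student-$t$ laws with more than two degrees of freedom, and all finite mixtures of these. It also covers lognormal and Weibull tails.
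Condition (E2) holds at the finite ends of all gamma and beta densities.

The only other assumption is
\begin{equation}\label{eq:F}
|\hat f(t)|=O(|t|^{-\alpha})\quad\text{as }|t|\to\infty,\quad\text{for some }\alpha>0 .
\end{equation}
It holds, with $\alpha=1$, for every density of bounded variation.

\section{Eventual Unimodality}\label{sec:main}

Call a density $u$ \emph{smoothly unimodal} if it is bounded and $C^2$, the set $\{u>0\}$ is an interval, $u'$ has exactly one zero in this interval, and $u''$ is negative at that zero.

\begin{theorem}[Densities]\label{thm:main}
Let $f$ have finite variance and regular ends. The following are equivalent:
\begin{enumerate}
\item[(a)] $f$ satisfies~\eqref{eq:F};
\item[(b)] some convolution power of $f$ is bounded and unimodal;
\item[(c)] there is $\kappa=\kappa(f)>0$ such that $\sum_ja_j(\epsilon_j-m)$ has a smoothly unimodal density for every nonzero, finite or infinite, square-summable real sequence $(a_j)$ with
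\[
\max_j|a_j|\le\kappa\Big(\sum_ja_j^2\Big)^{1/2}.
\]
\end{enumerate}
In particular, under~\eqref{eq:F}, $f^{*n}$ is smoothly unimodal for all $n\ge\kappa^{-2}$.
\end{theorem}

For a probability mass function $f$ on $\mathbb Z$, call the right end regular if (E1) holds along the integers, or if the support has a largest point $r$ and $f(r-1)>0$. The left end is treated by reflection.

\begin{theorem}[Integer variables]\label{thm:lattice}
If a probability mass function $f$ on $\mathbb Z$ has finite variance and regular ends, then $f^{*n}$ is unimodal for all sufficiently large $n$.
\end{theorem}

When both ends are finite, Theorem~\ref{thm:lattice} is the unimodality theorem of \citet{Odlyzko1985}.

\section{Optimality of the Conditions}\label{sec:sharp}

A heuristic, which the proofs do not use, explains the cubic rate.
Suppose that the tail of $f$ is nearly flat on a long interval containing $x$. Outcomes with one large summand contribute about $nf'(x)$ to the slope of $f^{*n}$, and outcomes with two contribute about $\binom n2f(x)^2$.
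The slope is negative only if $(1/f)'$ is at least of order $n$. The Gaussian bulk hides the point $x$ only once $n$ is of order $x^2$, so one needs $(1/f)'\gtrsim x^2$.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $H\ge0$ be nondecreasing on $[0,\infty)$, with $\liminf_{x\to\infty}H(x)/x^3=0$. There is a bounded nonincreasing density $f$ on $[0,\infty)$, with finite variance and with $1/f-H$ nondecreasing on $(1,\infty)$, such that $f^{*n}$ fails to be unimodal for infinitely many $n$. There is also such a mass function on $\{0,1,2,\dots\}$.
\item[(b)] Let $G$ be positive and nonincreasing on $[1,\infty)$. There is a bounded nonincreasing density $f$ on $[0,\infty)$, with $f\le G$ on $(1,\infty)$, such that $f^{*n}$ is not unimodal for any $n\ge2$.
\item[(c)] There is a bounded density $f$ on $(0,1]$, satisfying~\eqref{eq:F} and with a regular right end, such that $xf(x)$ is nondecreasing and $f^{*n}$ is not unimodal for any $n\ge2$.
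\end{enumerate}
\end{theorem}

The examples in (a) satisfy every other hypothesis of Theorems~\ref{thm:main} and~\ref{thm:lattice}, so $x^3$ is exactly the right order in (E1).
Part~(c) shows that (E2) cannot include $\beta=1$.
Part~(b) is in the spirit of the counterexamples of \citet{Brockett1982} and \citet{Ushakov1982}. It shows that no moment assumption can replace (E1), even when $f$ itself is unimodal.

\section{Steep Tails}\label{sec:steep}

Monotonicity of a tail does not survive convolution, so the proofs work with a stronger property.

\begin{definition}[Steepness]\label{def:steep}
For $b,R>0$, a nonnegative integrable function $u$ belongs to $\T(b,R)$ if, in the sense of distributions,
\begin{equation}\label{eq:T}
u'(x)+2\lambda u(x)\le\lambda^2R/x^2\quad\text{on }(b,\infty),\quad\text{for every }\lambda\ge0 .
\end{equation}
A centred variable with standard deviation $s$ is \emph{$M$-steep} if its density belongs to $\T(5s,Ms^2)$ or, equivalently, if its standardized density belongs to $\T(5,M)$.
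\end{definition}

For absolutely continuous $u$, optimizing over $\lambda$ shows that~\eqref{eq:T} is the same as
\begin{equation}\label{eq:Tquad}
-u'(x)\ge x^2u(x)^2/R\quad\text{for almost all }x>b .
\end{equation}
Members of $\T(b,R)$ are nonincreasing on $(b,\infty)$, and (E1) gives $f\in\T(L,1/(3c))$.
Since~\eqref{eq:T} is linear in $u$, it is preserved by weak limits and by mixtures of total weight at most one.

Let $L\ge1$ and $c,\rho\in(0,1]$. A standardized variable $\xi$ is \emph{of type} $(L,c,\rho)$ if either $\xi\le L$ almost surely, or its density satisfies (E1) with constants $c$ and $L$, and $P(L\le\xi\le2L)\ge\rho$.
Finitely many standardized variables with regular right ends always have a common type, and $\rho$ may be decreased at will.
Call a density \emph{$\eta$-normal} if it is $C^2$ and it and its first two derivatives are uniformly within $\eta$ of those of $\varphi$.

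\begin{proposition}[One more summand]\label{prop:step}
Fix a type $(L,c,\rho)$ and $M\ge9/(c\rho)$. Let $Z$ be standardized and $M$-steep, with density $u$. Let $\xi$ be independent of $Z$ and of the given type, and let $0<a\le1$.
\begin{enumerate}
\item[(a)] Suppose that $u$ is Lipschitz or of bounded variation, and that $u\ge\rho$ on $[4,5]$. Then the density of $Z+a\xi$ belongs to $\T(b_*,M(1+a^2))$, where $b_*=\max\{100,\,4L,\,(2M/\rho)^{1/2}\}$.
\item[(b)] Suppose that $\rho\le\varphi(5)/2$. There is $\eta>0$, depending only on the type and on $M$, such that $Z+a\xi$ is $M$-steep whenever $u$ and the standardized density of $Z+a\xi$ are both $\eta$-normal.
\end{enumerate}
\end{proposition}

Part~(b) loses nothing in the constant $M$, so it can be applied any number of times. The next result supplies a sum from which to start.

\begin{proposition}[Comparable weights]\label{prop:block}
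Let $f$ have mean zero, finite variance, and a regular right end, and let it satisfy~\eqref{eq:F}. There are $M$ and $n_0$ such that $\sum_{j=1}^na_j\epsilon_j$ is $M$-steep whenever $n\ge n_0$ and all $a_j\in[1/2,1]$.
\end{proposition}

For a bounded end, the proof combines a change of variables near the endpoint with exponential tilting elsewhere. The tilting plays the role of the saddle-point analysis of \citet{Odlyzko1985}.
For an unbounded end, we write $f$ as a mixture in two ways, one suited to deviations up to order $n$ and one to larger deviations.

\section{Modal Forecasting}\label{sec:forecast}

Consider the SARIMA model with known parameters
\[
\phi(B)\,\Phi(B^s)\,(1-B)^d(1-B^s)^D\,Y_t=c_0+\theta(B)\,\Theta(B^s)\,\epsilon_t ,
\]
where $B$ is the backshift operator and the polynomials $\phi,\Phi,\theta,\Theta$ equal one at the origin and have no zeros in the closed unit disc. Let
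\[
\sum_{j\ge0}\psi_jz^j=\frac{\theta(z)\,\Theta(z^s)}{\phi(z)\,\Phi(z^s)\,(1-z)^d(1-z^s)^D}.
\]
Given the past, $Y_{T+h}$ equals the recursive forecast, computed with future innovations set to zero, plus $\sum_{j<h}\psi_j\epsilon_{T+h-j}$. As in \citet{Galarza2026}, let $\delta_h$ be the mode of this sum.

\begin{proposition}[Long horizons]\label{prop:forecast}
Let $f$ have finite variance and regular ends, and let it satisfy~\eqref{eq:F}.
\begin{enumerate}
\item[(a)] If $d+D\ge1$, the predictive density of $Y_{T+h}$ is smoothly unimodal for all sufficiently large $h$.
\item[(b)] If also $\E|\epsilon|^3<\infty$ and $\mu_3=\E(\epsilon-m)^3$, then as $h\to\infty$, with sums over $j<h$,
\[
\delta_h=m\sum\psi_j-\frac{\mu_3}{2\sigma^2}\,\frac{\sum\psi_j^3}{\sum\psi_j^2}+o\!\left(\frac{\sum|\psi_j|^3}{\sum\psi_j^2}\right).
\]
\item[(c)] The stationary law of $Y_t=\phi_1Y_{t-1}+\epsilon_t$ is smoothly unimodal whenever $|\phi_1|<1$ is close enough to one.
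\end{enumerate}
\end{proposition}

At the horizons in (a), every highest-density prediction region is an interval, and any local maximizer of the predictive density at which it is positive is the modal forecast.
By Theorem~\ref{thm:sharp}(b), without a condition on the ends the predictive density of a random walk can have secondary modes at every horizon $h\ge2$, even when the innovations are unimodal.
Part~(b) is the weighted form of a classical expansion of the mode \citep{Haldane1942,Hall1980}, included to make the forecast explicit.

\section{Conclusion}\label{sec:conclusion}

For laws with finite variance, the conjectures of R\'enyi and Medgyessy become true once the ends of the support are regular and, for densities, the characteristic function decays polynomially. At an infinite end, the critical rate of growth of $1/f$ is cubic.

The results have three limits.
The constant $\kappa(f)$ is not explicit, so they do not certify a given short horizon.
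Condition (E1) is optimal among lower bounds on the growth of $1/f$, but an individual law may do without it, as the symmetric unimodal laws do.
Finally, laws with infinite variance are not covered. Finding the sharp condition in the domain of attraction of a stable law is a natural next problem.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs}\label{app:proofs}

Constants $C,c_1,\dots$ never depend on the number of summands or on the weights.
The \emph{spread} of a sum of independent variables is the largest standard deviation of a term divided by the standard deviation of the sum.

\subsection{Two Fourier estimates}

\begin{lemma}\label{lem:BV}
Let $f$ have finite variance and satisfy~\eqref{eq:F}. There are $C,\alpha'>0$ such that $|\widehat{wf}(t)|\le C\|w\|\,|t|^{-\alpha'}$ for every function $w$ of bounded variation, where $\|w\|$ is the sum of the supremum norm and the total variation.
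\end{lemma}

\begin{proof}
We may assume that $\alpha<1$ and $|t|\ge1$. Almost everywhere, $w$ is a constant plus a signed mixture of indicators of half-lines. It is therefore enough to treat $w=1_{(-\infty,y]}$, uniformly in $y$.

Let $T\ge1$. By Esseen's inequality \citep[Chapter~1]{Petrov1995}, an interval of length $1/T$ has probability at most $CT^{-1}\int_{-T}^T|\hat f|=O(T^{-\alpha})$.
Let $w_T$ be the convolution of $w1_{[-T,T]}$ with the uniform density on $[0,1/T]$. Together with Chebyshev's inequality, the last bound gives $\int f|w-w_T|=O(T^{-\alpha})$.
Also $|\hat w_T(z)|\le\min(2T,4T/z^2)$. Splitting the integral at $|z|=|t|/2$,
\[
|\widehat{w_Tf}(t)|\le\frac1{2\pi}\int|\hat w_T(z)|\,|\hat f(t-z)|\,dz=O(T|t|^{-\alpha}).
\]
Take $T=|t|^{\alpha/2}$.
\end{proof}

Call a family of standardized densities $g$ \emph{tame} if $x^2$ is uniformly integrable over the family and $|\hat g(t)|\le C|t|^{-\alpha}$ with common constants $C,\alpha>0$. The next lemma is a standard local limit theorem, in the uniform form that we need.

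\begin{lemma}\label{lem:LCLT}
For a tame family and $\eta>0$ there is $\kappa>0$ with the following property. If a finite or infinite sum of independent multiples of members of the family has spread at most $\kappa$, then its standardized density is $\eta$-normal.
\end{lemma}

\begin{proof}
Choose $T$ such that $|\hat g(t)|\le1/2$ for $|t|\ge T$ and all $g$ in the family. Iterating the inequality $1-|\hat g(2t)|^2\le4\{1-|\hat g(t)|^2\}$ gives $1-|\hat g(t)|^2\ge3t^2/(16T^2)$ for $|t|\le T$.
Hence $|\hat g(t)|\le(1+t^2)^{-\alpha_1}$ for all $t$, with a common $\alpha_1>0$.
If $\sum a_j^2=1$ and $|a_j|\le\kappa_0$, concavity of the logarithm gives
\begin{equation}\label{eq:dom}
\prod_j|\hat g_j(a_jt)|\le\prod_j(1+\kappa_0^2t^2)^{-\alpha_1a_j^2/\kappa_0^2}=(1+\kappa_0^2t^2)^{-\alpha_1/\kappa_0^2}.
\end{equation}
For a small fixed $\kappa_0$, the right side times $1+t^4$ is integrable.
As the spread tends to zero, $\prod_j\hat g_j(a_jt)\to e^{-t^2/2}$ by Lindeberg's theorem. Fourier inversion and dominated convergence complete the proof.
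\end{proof}

Since $-\varphi'(x)=x\varphi(x)>x^2\varphi(x)^2$ for $x>0$, we obtain a fact that is used repeatedly:
\begin{enumerate}
\item[(N)] For every $b>5$ there is $\eta>0$ such that every $\eta$-normal density satisfies~\eqref{eq:Tquad} on $[5,b]$ with $R=1$, and is at least $\varphi(5)/2$ on $[4,5]$.
\end{enumerate}

\subsection{One more summand}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
For (a), let $X=a\xi$ have density $g$, and put $v=u*g$ and $R=M(1+a^2)$. Take $u$ right-continuous, and take $g$ right-continuous on $[aL,\infty)$.
The function $v$ is locally absolutely continuous, and $v'(x)=\int g(x-z)\,du(z)$ for almost every $x$. Fix such an $x>b_*$, and set
\[
\lambda=x^2v(x)/R .
\]
With this $\lambda$, the inequality $v'(x)+2\lambda v(x)\le\lambda^2R/x^2$ is~\eqref{eq:Tquad} for $v$, so it is enough to prove it.

Either $g$ vanishes on $(aL,\infty)$ or it is nonincreasing there. For $t\ge2L$ we thus have $a^2\ge g(t)\int_{t/2}^ty^2\,dy$, so that
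\begin{equation}\label{eq:gbound}
g(t)\le4a^2/t^3 .
\end{equation}
The quadratic $1+2y+8y^2$ is positive everywhere, and it is at least $(1-y)^{-2}$ for $y\le1/2$. Apply this with $y=X/x$ on $\{X\le x/2\}$, and apply~\eqref{eq:gbound} on $\{x/2<X<x-5\}$. Since $x\ge100$,
\begin{equation}\label{eq:I}
I:=\E\{(x-X)^{-2};\,X<x-5\}\le\frac{1+8a^2/x^2}{x^2}+\frac{32a^2}{x^3}\le\frac{1+a^2/2}{x^2}.
\end{equation}
If $\xi\le L$, integrating~\eqref{eq:T} for $u$ against $g(x-z)$ gives $v'(x)+2\lambda v(x)\le\lambda^2MI$, and we are done.

Otherwise put $y_0=g(x-5)$ and
\[
k(t)=\min\{g(t),y_0\}\,1_{\{t\ge aL\}}.
\]
Then $0\le g-k\le g$, and $g-k$ vanishes for $t\ge x-5$. By~\eqref{eq:T} for $u$, the contribution of $g-k$ to $v'(x)+2\lambda v(x)$ is at most $\lambda^2MI$.

The contribution of $k$ to $v(x)$ is at most $y_0$. To bound its contribution to $v'(x)$, write $k=\int_0^{y_0}1_{[aL,\,r(y))}\,dy$, where $r(y)=\sup\{t:g(t)>y\}$.
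For $g(x-4)<y<y_0$ we have $x-r(y)\in[4,5)$, where $u\ge\rho$. Therefore
\begin{equation}\label{eq:slices}
\begin{split}
\int k(x-z)\,du(z)&=\int_0^{y_0}\{u(x-aL)-u(x-r(y))\}\,dy\\
&\le y_0\,u(x-aL)-\rho\{y_0-g(x-4)\}.
\end{split}
\end{equation}
We estimate the two terms on the right.

Since $u$ is nonincreasing on $(5,\infty)$ and $P(aL\le X\le2aL)\ge\rho$, we have $v(x)\ge\rho\,u(x-aL)$. As $x^2\ge2M/\rho\ge R/\rho$, it follows that $u(x-aL)\le\lambda$.

Next, $1/g(t)-ct^3/a^2$ is nondecreasing on $[aL,\infty)$. Hence $1/g(x-4)\ge1/y_0+\omega$ with $\omega=cx^2/a^2$. By~\eqref{eq:gbound}, $\omega y_0\le1$, and so $y_0-g(x-4)\ge\omega y_0^2/2$.

Collecting these bounds and maximizing over $y_0$,
\[
v'(x)+2\lambda v(x)\le\lambda^2MI+3\lambda y_0-\frac{\rho\omega y_0^2}{2}
\le\frac{\lambda^2}{x^2}\Big(M+\frac{Ma^2}2+\frac{9a^2}{2c\rho}\Big)\le\frac{\lambda^2R}{x^2}.
\]
This proves (a).

For (b), choose $\eta$ from (N) with $b=b_*+1$. Then $u$ is Lipschitz and $u\ge\rho$ on $[4,5]$. By (a), the standardized density of $Z+a\xi$ belongs to $\T(b_*,M)$, and (N) covers $[5,b_*+1]$.
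\end{proof}

\subsection{A bounded end}

\begin{lemma}\label{lem:bounded}
Proposition~\ref{prop:block} holds when the right end satisfies {\rm(E2)}.
\end{lemma}

\begin{proof}
Let $u$ be the density of the sum and $s$ its standard deviation, so that $s^2$ is of exact order $n$. For large $n$, $u$ is $C^2$ by Lemma~\ref{lem:LCLT}. It is enough to find $c_1>0$ such that
\begin{equation}\label{eq:linear}
-u'(x)\ge c_1\,x\,u(x)/n\qquad(x\ge s).
\end{equation}
Indeed, $u$ is then nonincreasing on $[s,\infty)$, so $(x-s)u(x)\le1$. For $x\ge5s$ this gives $xu(x)\le5/4$, and~\eqref{eq:Tquad} follows with $R=5n/(4c_1)$.

\emph{Near the endpoint.}
Let $q_j$ be the density of $Y_j=a_j(r-\epsilon_j)$, and put $d_0=(r-r_0)/8$. Each function $y^\beta q_j(y)$ is nondecreasing on $(0,4d_0)$.
Choose $\chi\in C^1[0,\infty)$ with $0\le\chi(y)\le y$ and $|\chi'|\le1$, such that $\chi(y)=y$ on $[0,d_0]$ and $\chi=0$ on $[3d_0,\infty)$.
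Fix $\vartheta=(1-\beta)d_0/8$. On the set $\{y\in(0,\infty)^n:\sum y_j<\vartheta n\}$, consider the vector field
\[
F_j(y)=\chi(y_j)/V(y),\qquad V(y)=\sum_i\chi(y_i).
\]
Fewer than $\vartheta n/d_0$ coordinates exceed $d_0$, and $0<V<\vartheta n$. Hence, for $n\ge4/(1-\beta)$,
\[
\operatorname{div}F-\beta\sum_j\frac{F_j}{y_j}\ge\frac{n-2\vartheta n/d_0-1-\beta n}{V}\ge\frac{1-\beta}{2\vartheta}=:\Lambda .
\]
The flow of $F$ raises $\sum y_j$ at unit speed and lowers no coordinate. Along it, $V$ is at least the smallest initial coordinate, so the flow exists until the sum reaches $\vartheta n$.

By Liouville's formula, flowing for time $t$ multiplies the measure $\prod_jy_j^{-\beta}\,dy$ by at least $e^{\Lambda t}$. The density of $(Y_1,\dots,Y_n)$ with respect to this measure is $\prod_jy_j^\beta q_j(y_j)$. It does not decrease along the flow, because coordinates move only within $(0,3d_0)$. Thus
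\[
P\Big(\sum Y_j\in J+t\Big)\ge e^{\Lambda t}\,P\Big(\sum Y_j\in J\Big)
\]
for every interval $J\subset(0,\vartheta n-t)$.
It follows that $-u'(x)\ge\Lambda u(x)$ for $x\ge r\sum a_j-\vartheta n$. Since $u$ vanishes beyond $rn$, this proves~\eqref{eq:linear} in that range.

\emph{Away from the endpoint.}
Let $s\le x\le r\sum a_j-\vartheta n$. For $\tau\ge0$, let $f_\tau$ be the density proportional to $e^{\tau y}f(y)$. Its mean $m(\tau)$ increases continuously from $0$ to $r$.
Choose $\tau$ with $\sum a_jm(a_j\tau)=x$. Then $m(\tau/2)\le r-\vartheta$, so $\tau\le\tau_*$ for a constant $\tau_*$.

On $[0,\tau_*]$ the variance of $f_\tau$, which is $m'(\tau)$, lies between two positive constants. In particular $\tau\ge c_2x/n\ge c_3n^{-1/2}$.
Moreover $f_\tau\le Cf$, and Lemma~\ref{lem:BV} applies to $w(y)=e^{\tau y}1_{\{y\le r\}}$. The standardized densities $f_\tau$ therefore form a tame family.

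The density proportional to $e^{\tau y}u(y)$ is that of $\sum a_jX_j$, with independent $X_j$ of densities $f_{a_j\tau}$. It has mean $x$ and variance of order $n$. By Lemma~\ref{lem:LCLT}, its logarithmic derivative at $x$ is $o(n^{-1/2})$, uniformly in $x$.
Hence $-u'(x)/u(x)=\tau+o(n^{-1/2})\ge\tau/2$ for large $n$, which gives~\eqref{eq:linear}.
\end{proof}

\subsection{An unbounded end}

\begin{lemma}\label{lem:far}
Let $f$ have mean zero and finite variance, and let it satisfy {\rm(E1)}. There is $K$ such that the density of $\sum_{j=1}^na_j\epsilon_j$ belongs to $\T(Kn,Kn)$ for all $n\ge1$ and $a_j\in[1/2,1]$.
\end{lemma}

\begin{proof}
We extract from $f$ a component that contains the whole far tail and whose sums are steep from the first term on.

\emph{The component.}
The function $\Delta(t)=1/f(t)-ct^3$ is nondecreasing on $[L,\infty)$, and it tends to infinity because $t^3f(t)\to0$. Enlarge $L$ so that $\Delta>0$ there.
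Choose a convex piecewise linear function $W$ on $[L,\infty)$, with slopes at least one, such that $e^{W(t)}\ge\max\{1/f(t),3ct^2\}$. For $A>L$, let $q_A$ vanish on $(-\infty,L)$ and put
\[
q_A(t)=\max\Big\{e^{-W(t)},\ \frac1{ct^3+\Delta(\max(t,A))}\Big\}\qquad(t\ge L).
\]
On $[L,\infty)$ this function has four properties:
\begin{enumerate}
\item[(i)] $e^{-W}\le q_A\le f$;
\item[(ii)] $q_A=f$ on $[A,\infty)$;
\item[(iii)] $1/q_A(t)-ct^3$ is nondecreasing, being the minimum of two nondecreasing functions;
\item[(iv)] on any given compact interval, $q_A=e^{-W}$ for all large $A$.
\end{enumerate}

Let $\zeta_1,\zeta_2,\dots$ be independent with density proportional to $q_A$, mean $\mu_A$, and standard deviation $s_A$.
By (i), the quantities $\int q_A$, $\mu_A$, and $s_A$ lie between positive constants that do not depend on $A$. The total variation of $q_A$ is at most $2f(L)$. The standardized laws therefore form a tame family. By (i) and (iii), they have a common type $(1,c',\rho)$.

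For $1\ge a_1\ge\dots\ge a_N\ge1/2$, let $u_N$ be the standardized density of $\sum_{j\le N}a_j\zeta_j$. It has bounded variation. We claim that $M$ and $A$ can be chosen so that $u_N\in\T(5,M)$ for all $N\ge1$ and all such weights.

\emph{A lower bound.}
After decreasing $\rho$, we have $u_N\ge\rho$ on $[4,5]$ for all $N$, all weights, and all $A$.
For $N$ above a fixed $N_1$, this follows from Lemma~\ref{lem:LCLT} and (N).
For $N\le N_1$, the interval $[4,5]$ corresponds to points $L\sum a_j+y$ with $y$ between two positive constants. By (i), the density of the sum at such a point is at least a constant times $y^{N-1}$.

Now fix $M=\max\{28,\,9/(c'\rho)\}$, and let $b_*$ be as in Proposition~\ref{prop:step}. Neither depends on $A$.

\emph{The interval $(5,b_*+1)$.}
For $N$ above a fixed $N_2$, the density $u_N$ satisfies~\eqref{eq:Tquad} on this interval with $R=1$, by Lemma~\ref{lem:LCLT} and (N).

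Let $N\le N_2$. Since $\zeta_j\ge L$, the restriction of $u_N$ to $(-\infty,b_*+1)$ involves $q_A$ only on a fixed compact interval. Fix $A$ so large that (iv) applies to that interval. The restriction is then log-concave, because convolution preserves log-concavity \citep{Ibragimov1956}.

By Chebyshev's inequality there are $x_0\in[-2,2]$ and $x_1\in[4,5]$ with $u_N(x_0)\ge3/16$ and $u_N(x_1)\le1/16$.
Log-concavity then gives $(\log u_N)'\le-1/7$ on $(x_1,b_*+1)$. For $x\ge5$ in this interval,
\[
x^2u_N(x)\le x^2e^{-(x-5)/7}/16<4 .
\]
Hence $-u_N'(x)\ge x^2u_N(x)^2/28$ almost everywhere on $(5,b_*+1)$.

\emph{Induction.}
The type gives $u_1\in\T(5,M)$. Suppose that $u_{N-1}\in\T(5,M)$. Since $a_N\le a_1$, Proposition~\ref{prop:step}(a) gives $u_N\in\T(b_*,M)$, and the preceding step covers $(5,b_*+1)$. This proves the claim.

\emph{Mixing.}
By (i) and (ii), each $\epsilon_j$ can be drawn from the law of $\zeta_1$ with probability $\int q_A$, and otherwise from a law carried by $(-\infty,A]$.
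Condition on the set $J$ of indices of the first kind and on the values of the other variables. The sum becomes $Z+y$, where $Z=\sum_{j\in J}a_j(\zeta_j-\mu_A)$ and $y\le n\max(A,\mu_A)$.

Let $K=\max\{2A,\,2\mu_A,\,10s_A,\,4Ms_A^2\}$. If $J$ is empty, the sum has no mass beyond $Kn$.
Otherwise $Z$ is $M$-steep with variance at most $s_A^2n$. For $x>Kn$ we have $x-y>x/2>5\,\sd(Z)$, so the conditional density belongs to $\T(Kn,Kn)$. Averaging~\eqref{eq:T} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
By Lemma~\ref{lem:bounded} we may assume (E1). Let $u$ be the density of the sum and $s$ its standard deviation. Take $K\ge L$ from Lemma~\ref{lem:far}, which covers $x>Kn$. Put $\varrho=P(2K\le\epsilon\le2K+1)>0$.

For $A>2K+1$, write $f=(1-p)g_0+pg_1$ with densities $g_0$ and $g_1$ given by
\[
p\,g_1(x)=f(x)\big(1_{\{x>A\}}+\omega_A1_{\{x<0\}}\big),\qquad
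\omega_A=\frac{\E(\epsilon;\,\epsilon>A)}{\E(-\epsilon;\,\epsilon<0)}\in(0,1).
\]
Both densities have mean zero and finite variance, and both satisfy~\eqref{eq:F} by Lemma~\ref{lem:BV}. Moreover, $g_0$ satisfies (E2) with $r=A$ and $\beta=0$, and $g_1$ satisfies (E1).
Since $p\to0$ as $A\to\infty$, we can fix $A$ such that $2\sqrt p<\varrho^2$.

Let $J$ be the set of indices drawn from $g_1$, and let $u_J$ be the conditional density of the sum. Suppose that $|J|\le n/2$ and that $n$ is large.
By Lemma~\ref{lem:bounded}, the sum over $j\notin J$ is $M'$-steep. We may take $M'$ large enough for Proposition~\ref{prop:step} to apply to $g_1$.
Add the terms with $j\in J$ one at a time. Every partial sum has spread $O(n^{-1/2})$, so Lemma~\ref{lem:LCLT} and Proposition~\ref{prop:step}(b) keep it $M'$-steep.
Thus $u_J\in\T(C\sqrt n,Cn)$ for a constant $C\ge1$.

Write $u=u_0+u_1$, where $u_0$ collects the sets with $|J|\le n/2$. By mixing, $u_0\in\T(C\sqrt n,Cn)$.
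For large $n$, Lemma~\ref{lem:LCLT} gives $u_J\le1$ and $|u_J'|\le1$ for every $J$. Hence
\[
u_1,\ |u_1'|\le P(|J|>n/2)\le(2\sqrt p)^n .
\]
With probability $\varrho^n$, all $\epsilon_j$ lie in $[2K,2K+1]$. In that case $J$ is empty, and the sum lies in a fixed interval of length at most $n$ to the right of $Kn$.
Since $u_0$ is nonincreasing beyond $C\sqrt n$, it follows that $u_0\ge\varrho^n/n$ on $(C\sqrt n,Kn]$.

By the choice of $A$, for large $n$ we therefore have $u_1\le u_0$ and $|u_1'|\le u_0^2/2$ on that interval. As $x^2\ge Cn$ there,
\[
-u'(x)\ge\frac{x^2u_0(x)^2}{2Cn}\ge\frac{x^2u(x)^2}{8Cn}.
\]
The remaining range $5s\le x\le C\sqrt n$ is bounded after standardization, so Lemma~\ref{lem:LCLT} and (N) cover it. Since $s^2\ge\sigma^2n/4$, the sum is $M$-steep for a constant $M$.
\end{proof}

\subsection{The unimodality theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
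Clearly (c) implies (b). A bounded unimodal density has bounded variation, so (b) gives $|\hat f(t)|^n=O(1/|t|)$ for some $n$, which is (a).

Assume (a), with $m=0$, $\sigma=1$, and $\sum a_j^2=1$. Let $(L,c,\rho)$ be a common type of $\epsilon$ and $-\epsilon$, with $\rho\le\varphi(5)/2$. Choose the constants in the following order.
\begin{itemize}
\item Take $M\ge9/(c\rho)$ large enough for Proposition~\ref{prop:block} to hold for both $\epsilon$ and $-\epsilon$.
\item Take $\eta$ from Proposition~\ref{prop:step}(b).
\item Take $\kappa_1\le1$ such that spread at most $\kappa_1$ implies $\eta$-normality, by Lemma~\ref{lem:LCLT}.
\item Take $n_0\ge4/\kappa_1^2$ large enough for Proposition~\ref{prop:block}, for both signs.
\item Take $\kappa\le\kappa_1/\sqrt2$ with $11n_0\kappa^2\le1/2$.
\end{itemize}

Suppose first that the sum is finite. Group the nonzero weights into the blocks
\[
\{j:2^{-k-1}<\pm a_j\le2^{-k}\},\qquad k\ge0,
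\]
and call a block large if it has at least $n_0$ members. Nonempty blocks have $2^{-k}<2\kappa$. The blocks that are not large therefore contribute at most $11n_0\kappa^2\le1/2$ to the variance, and so a large block exists.

Start with a large block whose index $k$ is as small as possible. Its sum is $M$-steep by Proposition~\ref{prop:block}.
Add, one at a time, all other terms with $|a_j|\le2^{-k}$. At each step, the weights used so far and the new weight are at most $2/\sqrt{n_0}\le\kappa_1$ times the accumulated standard deviation. Proposition~\ref{prop:step}(b) thus preserves $M$-steepness.

The remaining terms lie in blocks that are not large, so the accumulated variance is now at least $1/2$. Add them one at a time. The same ratios are now at most $\sqrt2\,\kappa\le\kappa_1$, and the whole sum is $M$-steep.

For infinite sums, halve $\kappa$, apply this result to the partial sums, and pass to the weak limit in~\eqref{eq:T}.

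The argument applies equally to the negative of the sum. Thus $u'(x)$ has the sign of $-x$ whenever $|x|\ge5$ and $u(x)>0$.
After a further decrease of $\kappa$, Lemma~\ref{lem:LCLT} shows that $u>0$ on $[-5,5]$, that $u'(x)$ has the sign of $-x$ for $1/2\le|x|\le5$, and that $u''<0$ on $[-1/2,1/2]$. Hence $u$ is smoothly unimodal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
All weights now equal one. For a variable on a translate of $\ell\mathbb Z$, let $u(x)$ be the mass at $x$ divided by $\ell$. Read integrals as $\ell$ times sums, and put $u'(x)=\{u(x+\ell)-u(x)\}/\ell$.
Require~\eqref{eq:T} at lattice points. It remains equivalent to~\eqref{eq:Tquad} and is preserved by mixing. We give the changes needed in each step above.

\emph{Lemmas~\ref{lem:BV} and~\ref{lem:LCLT}.}
The first is not needed. In the definition of a tame family, replace the Fourier condition by the requirement that each member have two adjacent atoms of mass at least some $c_1>0$ and, on the integer scale, variance bounded by a constant.
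On that scale, $|\hat g(t)|^2\le1-2c_1^2(1-\cos t)$, so $|\hat g(t)|\le e^{-c_2t^2}$ on $[-\pi,\pi]$. This bound replaces~\eqref{eq:dom}. Inversion over one period gives Lemma~\ref{lem:LCLT} for $u$ and its first two difference quotients, and (N) follows.
Every family used above has the required atoms, because a regular end supplies two adjacent ones.

\emph{Proposition~\ref{prop:step}.}
Assume that $Z$ and $a\xi$ have a common span $\ell\le1/10$. The bounds~\eqref{eq:gbound} and~\eqref{eq:I} hold with sums in place of integrals.
On the lattice of $a\xi$, let $t_0$ and $t_1$ be the first points not less than $aL$ and $x-5$, and let $t_2$ be the last point not greater than $x-4$. Put $y_0=g(t_1)$, and let $r(y)$ be the last point with $g>y$.
The sum over each slice telescopes to $u(x-t_0+\ell)-u(x-r(y))$. So~\eqref{eq:slices} holds with $u(x-t_0+\ell)$ in place of $u(x-aL)$, and $g(t_2)$ in place of $g(x-4)$.
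We still have $v(x)\ge\rho\,u(x-t_0+\ell)$. Since $t_2-t_1\ge4/5$, we also have $1/g(t_2)\ge1/y_0+\omega$. The rest is unchanged.

\emph{Lemma~\ref{lem:bounded}.}
Work on the integer scale. Let $q$ be the mass function of $r-\epsilon$, and let $w=q^{*n}$.
An outcome with sum $y\le\vartheta n$ has at least $(1-\vartheta)n$ coordinates equal to zero, and an outcome with sum $y+1$ has at most $y+1$ coordinates equal to one. Counting the ways of changing a zero into a one gives
\[
q(0)\,(y+1)\,w(y+1)\ge q(1)\,(1-\vartheta)\,n\,w(y).
\]
For small $\vartheta$ and large $n$, this yields $u(x+1)\le u(x)/2$ for $x\ge(r-\vartheta)n$, which replaces the flow.
In the remaining range, tilting gives $u(x+1)/u(x)=e^{-\tau}\{1+o(n^{-1/2})\}$ with $c_2x/n\le\tau\le\tau_*$. Both estimates imply~\eqref{eq:linear}.

\emph{Lemma~\ref{lem:far}.}
Take $L$ on the lattice. Choose $W$ convex, with slope $1/100$ on $[L,L+10^4]$ and with $e^{W(t)}\ge\max\{1/f(t),\,300c(t+1)^2\}$. Properties (i)--(iv) hold as before.
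For large $A$ we have $s_A>10$, so every standardized sum has span at most $1/10$.
Convolution preserves log-concavity of sequences without internal zeros \citep{Keilson1971}. Chebyshev's inequality now gives $u_N(x_0)\ge0.18$ and $u_N(x_1)\le0.07$, so $28$ is replaced by another absolute constant. The induction and the mixing step are unchanged.

\emph{Proposition~\ref{prop:block}.}
Take $A$ on the lattice, so that $g_0$ charges $A-1$ and $A$. The lower bound on $u_0$ becomes $\varrho^n/(n+1)$. The partial sums have standardized span at most $1/10$ for large $n$, and nothing else changes.

Thus, for large $n$, the standardized mass function is nonincreasing on $(5,\infty)$ and, by reflection, nondecreasing on $(-\infty,-5)$.
By the local limit theorem, its first difference has the sign of $-x$ for $1/2\le|x|\le6$, and its second difference is negative for $|x|\le3/4$. It is therefore unimodal.
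\end{proof}

\subsection{The counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each part, $f$ is a function $q$ divided by its integral.
A weak limit of unimodal laws is unimodal \citep[Chapter~1]{Dharmadhikari1988}. Hence, for fixed $n$, non-unimodality of $f^{*n}$ persists under small changes of $f$ in total variation.

For (a), let $L_0=1$, let $q=1$ on $[0,1]$, and put
\[
q(x)=\{2^jL_j^3+H(x)\}^{-1}\quad\text{on }(L_{j-1},L_j],
\]
where the increasing sequence $L_j\to\infty$ is to be chosen. Then $q$ is nonincreasing, $\int x^2q<\infty$, and $\int q\ge1$. So $1/f-H$ is nondecreasing on $(1,\infty)$.

Let $q_j=q1_{[0,L_j]}$, and suppose that $L_1,\dots,L_{j-1}$ have been chosen. Let $q_{j-1}$ have integral $Q$ and, once normalized, mean $\mu$ and variance $s^2$.
Fix $T$, let $L_j\to\infty$ along a sequence with $H(L_j)/L_j^3\to0$, and put $n=\lfloor L_j^2/(Ts)^2\rfloor$.
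Let $S$ be the sum of $n$ independent draws from the normalized $q_j$.

The number of draws exceeding $L_{j-1}$ is asymptotically Poisson. Divided by $s\sqrt n$, each of them is asymptotically uniform on $(0,T)$. The other draws obey the central limit theorem.
Therefore $(S-n\mu)/(s\sqrt n)$ converges in law to the density $e^{-\ell T}w$, where
\[
w=\varphi+\sum_{i\ge1}\frac{\ell^i}{i!}\,\varphi*e_i,\qquad e_i=1_{(0,T)}^{*i},\qquad \ell=\frac{2^{-j}}{Qs^2T^3}.
\]
We have $(\varphi*e_1)'(T/2)=0$ by symmetry. For $i\ge2$, the derivative $e_i'$ is nonnegative on $(-\infty,T)$ and bounded in absolute value by $T^{i-2}$. Also $e_2'=1$ on $(0,T)$. With $N$ standard normal,
\[
w'(T/2)\ge\varphi'(T/2)+\tfrac12\ell^2P(|N|<T/2)-\ell^2e^{\ell T}P(N>T/2).
\]
This is positive for large $T$, because $\ell$ is of order $T^{-3}$. For large $T$ we also have
\[
w(T/2)\le\varphi(T/2)+\ell e^{\ell T}<\varphi(0)\le w(0).
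\]
So $w$ is not unimodal. We can therefore choose $L_j$, with $n=n_j\ge j$, such that $q_j^{*n_j}$ is not unimodal.
The $i$th piece of $q$ has mass at most $2^{-i}L_i^{-2}$. Taking each later $L_i$ large enough keeps $f^{*n_j}$ non-unimodal for every $j$.

For the mass function, restrict $q$ to the integers. The limit law has the same form. A unimodal integer variable plus an independent uniform variable on $(0,1)$ has a unimodal density, so the same argument applies.

For (b), let $L_0=1$ and $L_j=(j+2)L_{j-1}$. Let $q=1$ on $[0,1]$ and $q=y_j$ on $(L_{j-1},L_j]$, where $y_0=1$ and $0<y_j<\min\{y_{j-1},G(L_j)\}$.
Define $q_j$ as before and put $n=j+1$. Write $q_j=g+y_j1_{[0,L_j]}$, where $g\ge0$ is supported on $[0,L_{j-1}]$. For $nL_{j-1}<x<L_j$,
\[
q_j^{*n}(x)=\sum_{i=1}^n\binom ni y_j^i\int\frac{(x-z)^{i-1}}{(i-1)!}\,g^{*(n-i)}(dz).
\]
This function is strictly increasing on that interval, and it is $O(y_j)$ there. On the other hand, $q_j^{*n}$ has mass at least one on $[0,nL_{j-1}]$. So $q_j^{*n}$ is not unimodal when $y_j$ is small.
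Choosing the later heights small enough makes $q$ integrable and preserves this conclusion for every $j$.

For (c), let $x_1=1$ and $x_{j+1}=e^{-j}x_j$, and put $q(x)=x_{j+1}/x$ on $(x_{j+1},x_j]$. Then $q\le1$, $xq(x)$ is nondecreasing, and the right end is regular.
The variation of $q$ on $(1/t,1]$ is $O(\log t)$, so~\eqref{eq:F} holds.
With $F(x)=\int_0^xq$, we have $F(bx_j)\sim jx_{j+1}$ for each fixed $b\in(0,1]$.

Let $n\ge2$ and $w=q^{*n}$. By the symmetry of the summands,
\[
xw(x)=n\int_0^xtq(t)\,q^{*(n-1)}(x-t)\,dt .
\]
For $j\ge2$ and $x\in\{x_j/2,x_j\}$, this lies between $nx_{j+1}F(x/(2n))^{n-1}$ and $nx_{j+1}F(x)^{n-1}$. Hence $w(x_j/2)/w(x_j)\to2$.
But $w$ is continuous and $w(0)=0$, so if it were unimodal it would be nondecreasing near zero.
\end{proof}

\subsection{Forecasts}

\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
For (a), put $k=d+D$. The generating function of $(\psi_j)$ has a pole of order $k$ at $1$ and poles of order at most $k$ at the other $s$th roots of unity. It has no other pole in the closed unit disc.
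By partial fractions, $\psi_j=j^{k-1}\{\pi_j+o(1)\}$ for a periodic sequence $(\pi_j)$ with nonzero average.
The forecast error thus has spread $O(h^{-1/2})$, and Theorem~\ref{thm:main} applies.
In (c) the spread is $(1-\phi_1^2)^{1/2}$, and the same theorem applies.

For (b), let $u$ be the standardized density of the forecast error. Put $a_j=\psi_j/(\sum\psi_i^2)^{1/2}$, $\ell=\sum|a_j|^3$, and $\gamma_3=\mu_3/\sigma^3$. A third-order expansion of the characteristic function gives, for each $t$,
\[
\operatorname{Im}\hat u(t)=-\tfrac16\gamma_3t^3e^{-t^2/2}\sum a_j^3+o(\ell).
\]
For complex numbers, $|\operatorname{Im}\prod z_j|\le\sum_j|\operatorname{Im}z_j|\prod_{i\ne j}|z_i|$. The $j$th factor of $\hat u(t)$ has imaginary part $O(|a_jt|^3)$.
Applying~\eqref{eq:dom} with one factor omitted, we see that $|t\operatorname{Im}\hat u(t)|/\ell$ has an integrable bound. Hence
\[
u'(0)=\frac1{2\pi}\int t\operatorname{Im}\hat u(t)\,dt=-\tfrac12\gamma_3\,\varphi(0)\sum a_j^3+o(\ell).
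\]
By Lemma~\ref{lem:LCLT}, the mode of $u$ tends to zero, and $u''\to-\varphi(0)$ uniformly between zero and the mode. The mode is therefore $-\tfrac12\gamma_3\sum a_j^3+o(\ell)$. Undoing the standardization gives the formula.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brockett and Kemperman(1982)]{Brockett1982}
Brockett, P.~L. and Kemperman, J.~H.~B. (1982). On the unimodality of high convolutions. \emph{Annals of Probability}, 10, 270--277.

\bibitem[Chung(1953)]{Chung1953}
Chung, K.~L. (1953). Sur les lois de probabilit\'e unimodales. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}, 236, 583--584.

\bibitem[Dharmadhikari and Joag-Dev(1988)]{Dharmadhikari1988}
Dharmadhikari, S. and Joag-Dev, K. (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press.

\bibitem[Galarza et~al.(2026)]{Galarza2026}
Galarza, C.~E., Mercado Londo\~no, S.~L., and Lachos, V.~H. (2026). Parametric modal SARIMA models with skewed distributions. arXiv:2611.17507.

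\bibitem[Haldane(1942)]{Haldane1942}
Haldane, J.~B.~S. (1942). The mode and median of a nearly normal distribution with given cumulants. \emph{Biometrika}, 32, 294--299.

\bibitem[Hall(1980)]{Hall1980}
Hall, P. (1980). On the limiting behaviour of the mode and median of a sum of independent random variables. \emph{Annals of Probability}, 8, 419--430.

\bibitem[Ibragimov(1956)]{Ibragimov1956}
Ibragimov, I.~A. (1956). On the composition of unimodal distributions. \emph{Theory of Probability and its Applications}, 1, 255--260.

\bibitem[Keilson and Gerber(1971)]{Keilson1971}
Keilson, J. and Gerber, H. (1971). Some results for discrete unimodality. \emph{Journal of the American Statistical Association}, 66, 386--389.

\bibitem[Medgyessy(1977)]{Medgyessy1977}
Medgyessy, P. (1977). \emph{Decomposition of Superpositions of Density Functions and Discrete Distributions}. Wiley.

\bibitem[Odlyzko and Richmond(1985)]{Odlyzko1985}
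Odlyzko, A.~M. and Richmond, L.~B. (1985). On the unimodality of high convolutions of discrete distributions. \emph{Annals of Probability}, 13, 299--306.

\bibitem[Petrov(1995)]{Petrov1995}
Petrov, V.~V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

\bibitem[Sato(1993)]{Sato1993}
Sato, K. (1993). Convolution of unimodal distributions can produce any number of modes. \emph{Annals of Probability}, 21, 1543--1549.

\bibitem[Ushakov(1982)]{Ushakov1982}
Ushakov, N.~G. (1982). On a problem posed by A.~R\'enyi. \emph{Teoriya Veroyatnostei i ee Primeneniya}, 27, 341--342.

\bibitem[Wintner(1938)]{Wintner1938}
Wintner, A. (1938). \emph{Asymptotic Distributions and Infinite Convolutions}. Edwards Brothers.

\bibitem[Yamazato(1978)]{Yamazato1978}
Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Annals of Probability}, 6, 523--531.

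\end{thebibliography}

\end{document}
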